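\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}

\title{\bf On the Approximability of the Witsenhausen Problem\\ with Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the scalar Witsenhausen problem with real-valued controls and standard Gaussian noise. The input is the cost weight and the distribution of the initial state, which is any distribution with finite support. The hardness results of Papadimitriou and Tsitsiklis \cite{PT} and of Olshevsky \cite{O} need integer controls and a specially designed noise, and do not apply to this model. We prove that computing its optimal cost is NP-hard. We also prove that, unlike the discrete problem, it can be approximated arbitrarily well: a strategy within a multiplicative factor $1+\eps$ of optimal can be found in time $2^{O(\log^8(1/\eps))}N^{O(1)}$, where $N$ is the bit length of the input.
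\end{abstract}

\section{Introduction}

In Witsenhausen's problem \cite{W}, one agent pays to move the state of a system, and a second agent must estimate the result from an observation corrupted by Gaussian noise. It is the standard example of a linear-quadratic problem in which nonlinear strategies can beat linear ones. Much is now known about its optimal strategies \cite{WV,LL,ET,QSDL}, but the usual explanation of why they are hard to find comes from a different problem.

That problem is the discretization of Ho and Chang \cite{HC}, in which controls are integers and the distributions of the initial state and the noise are inputs. Papadimitriou and Tsitsiklis \cite{PT} proved it NP-complete. Olshevsky \cite{O} proved that, with $n$ initial states, even a factor $n^{2-\eps}$ approximation is NP-hard. Both reductions write a combinatorial problem into the noise, and both need integer controls. With real controls and finitely supported distributions, an arbitrarily small perturbation lets the second agent identify the state exactly.

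This paper asks what remains of these results in Witsenhausen's own model. He fixed the noise to be Gaussian and developed his theory for a general initial distribution, so we take that distribution and the cost weight as the input. It is not clear that anything hard remains. Optimal strategies are monotone, and the confusion between two states decays rapidly with their distance, so there is no apparent place to store a graph.

Our first result is that the problem is nevertheless NP-hard. The reduction squeezes a row of states together until they behave like a chain of springs, which carries information from one end of the row to the other.

Our second result is that the inapproximability disappears entirely. We give a polynomial-time approximation scheme, with a multiplicative guarantee, for every input distribution and every cost weight. The degree of the polynomial does not depend on $\eps$, and the dependence on $1/\eps$ is quasi-polynomial.

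Earlier approximation results concern a Gaussian initial state. Grover, Park and Sahai \cite{GPS} obtained a constant factor, uniformly in the parameters, and Saldi, Y\"uksel and Linder \cite{SYL} proved that quantized strategies are asymptotically optimal. Quartz et al.\ \cite{QSDL} recently certified the optimal cost to within $0.01\%$ at the benchmark parameters. Etesami and Touri \cite{ET} describe three manuscripts of December 2026 that reach any prescribed additive tolerance; we know these only through that description. We are not aware of an earlier hardness result for the scalar problem with Gaussian noise, or of a polynomial-time approximation guarantee for general initial distributions.

Our hard instances have an exponentially large cost weight and an exponentially small gap. We do not decide whether hardness persists for a fixed weight, or whether the running time can be made polynomial in $1/\eps$. The hardness result also makes no claim about the Gaussian initial state.

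Section \ref{sec:background} defines the problem and states the two theorems. Section \ref{sec:hard} proves the hardness result, and Section \ref{sec:alg} gives the algorithm.

\section{Background}\label{sec:background}

The first agent sees $X_0$ and moves it to $T(X_0)$. The second agent sees $T(X_0)+Z$, where $Z\sim N(0,1)$ is independent of $X_0$, and applies a map $\delta$. The cost is
\begin{equation}\label{eq:cost}
E\left[(T(X_0)-X_0)^2+K\big(T(X_0)-\delta(T(X_0)+Z)\big)^2\right].
\end{equation}
As in \cite{O}, the first term is the transportation cost, and the expectation multiplying $K$ is the second-stage cost.

\begin{definition}
An instance of the Witsenhausen problem with Gaussian noise consists of rational numbers $x_1<\dots<x_n$, rational probabilities $p_i=P(X_0=x_i)>0$, and a rational $K>0$, all in binary. Its optimal cost $\Phi^*$ is the infimum of Eq.~(\ref{eq:cost}) over all measurable maps $T,\delta:\R\to\R$.
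\end{definition}

\begin{theorem}\label{thm:hard}
Given an instance and a rational number $b$, it is NP-hard to decide whether $\Phi^*\le b$. It is also NP-hard to compute $\Phi^*$ to a prescribed number of binary digits, with that number given in unary.
\end{theorem}

\begin{theorem}\label{thm:alg}
There is a deterministic algorithm which, given an instance of bit length $N$ and $\eps\in(0,1/2)$, runs in time $2^{O(\log^8(1/\eps))}N^{O(1)}$ and returns values $T(x_1),\dots,T(x_n)$ whose cost, with $\delta$ the conditional mean, is at most $(1+\eps)\Phi^*$.
\end{theorem}

In particular, approximation within $1+1/N^{O(1)}$ is not NP-hard unless NP has quasi-polynomial algorithms. So the very small gap in Theorem \ref{thm:hard} cannot be replaced by an inverse polynomial one under that assumption.

We call $x_i$ an \emph{atom}, $p_i$ its \emph{weight}, and $t_i=T(x_i)$ its \emph{position}. It is convenient not to insist that weights sum to one, since scaling them only scales the cost. Let $\varphi$ be the standard normal density. With the best $\delta$, the cost is $\sum_ip_i(t_i-x_i)^2+KM$, where
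\[
M=\int\min_u\sum_ip_i\varphi(y-t_i)(t_i-u)^2\,dy .
\]
This cost is continuous and coercive in the positions, so an optimum exists. At an optimum, $t_i$ minimizes $(t-x_i)^2+KE(t-\delta(t+Z))^2$ over $t$. Comparing two atoms gives $(x_i-x_j)(t_i-t_j)\ge0$, so optimal positions are nondecreasing \cite{W,WV}.

For two atoms of weights $q,q'$ at distance $d$, the value of $M$ is
\begin{equation}\label{eq:M2}
M_2(q,q',d)=d^2\!\int\!\frac{qq'\varphi(y)\varphi(y-d)}{q\varphi(y)+q'\varphi(y-d)}\,dy
=d\,\varphi(d/2)\sqrt{qq'}\int\!\frac{e^{-u^2/(2d^2)}\,du}{2\cosh\frac{u-\log(q/q')}{2}},
\end{equation}
by the substitution $y=d/2+u/d$. Both of our proofs use the following comparisons. For sharper versions of (b) and (c), see \cite[Section 2]{QSDL}.

\begin{lemma}\label{lem:pairs}
\begin{itemize}
\item[(a)] $\min(q,q')\,d^2\varphi(d/2+1)\le M_2(q,q',d)\le\sqrt{qq'}\,d^2e^{-d^2/8}$.
\item[(b)] Divide the atoms into groups. Then $M$ is at least the sum of the values of $M$ for the groups, and exceeds this sum by at most the sum of $M_2$ over pairs in different groups.
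\item[(c)] Suppose the positions of group $j$ lie to the left of those of group $j+1$, separated by a gap of length $g_j$. Let $f_j(y)$ be the sum of $p_i\varphi(y-t_i)$ over group $j$. Then $M\ge\sum_jg_j^2\int f_jf_{j+1}/(f_j+f_{j+1})$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), use $\frac12\min(w,w')\le ww'/(w+w')\le\sqrt{ww'}$ and $P(Z>x)\ge\varphi(x+1)$ for $x\ge0$. The lower bound in (b) lets each group choose its own $u$. For the upper bound, decrease the denominators in the identity
$\min_u\sum_iw_i(t_i-u)^2=\sum_{i<j}w_iw_j(t_i-t_j)^2/\sum_lw_l$.

For (c), let the $j$th gap be $[\alpha_j,\beta_j]$ and let $u_j$ be its point nearest to $u$. Every position $t$ in group $j$ satisfies $(t-u)^2\ge(\beta_{j-1}-u_{j-1})^2+(\alpha_j-u_j)^2$, since at most one term on the right is nonzero. (Omit the missing term for the first and last groups.) Sum over atoms and minimize over each $u_j$ separately.
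\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{sec:hard}

We first describe the idea. When $K$ is large, two distant atoms repel each other like an exponential spring whose strength is the geometric mean of their weights. We compress a row of such springs between two very heavy atoms. The equilibrium energy is then roughly proportional to the geometric mean of all the spring strengths, which is a convex function of the sum of the logarithms of the weights. A very light atom placed between two atoms of the row must join one of them, and its choice changes that sum. To second order, the cost therefore contains the square of a signed sum.

This is only approximately true, and we need it to exponential accuracy. The light atoms will come in pairs, with weights chosen to cancel the discrepancy exactly. Our first lemma describes a single spring.

\begin{lemma}\label{lem:spring}
Let $d$ be large and $|\log(q/q')|\le5\log d$. For $|\alpha|,|\alpha'|,|w|\le1/2$, the function
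\[
\frac{M_2(qe^\alpha,q'e^{\alpha'},d+4w/d)}{\pi d\,\varphi(d/2)\sqrt{qq'}}
\]
and its partial derivatives of order at most three are within $O(1/d)$ of those of $e^{(\alpha+\alpha')/2-w}$. In particular, $M_2$ is convex in $d$ in this range.
\end{lemma}

\begin{proof}
The last expression in Eq.~(\ref{eq:M2}) is analytic for complex $\alpha,\alpha',w$ of modulus at most one. There the argument of $\cosh$ has imaginary part at most $1<\pi/2$. With $d'=d+4w/d$, we have $d'\varphi(d'/2)=d\varphi(d/2)e^{-w}(1+O(d^{-2}))$ and $|e^{-u^2/(2d'^2)}-1|\le u^2/d^2$. Without this Gaussian factor the integral equals $\pi$, by shifting the contour. With it, the integral is $\pi+O(d^{-2}\log^2d)$. Cauchy's estimates give the claim for the derivatives.
\end{proof}

We reduce from Partition \cite{GJ}: given positive integers $a_1,\dots,a_k$, decide whether $\sum_ia_is_i=0$ for some signs $s_i$. We may assume $\max a_i\le2\min a_i$. Indeed, let $a_0=1+\sum_ia_i$ and replace each $a_i$ by the two numbers $a_0+a_i$ and $a_0$; this preserves the answer. In this section $N$ is an upper bound on the bit length of the Partition instance. We take $N$ large, and asymptotic notation refers to $N\to\infty$. Set
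\[
L=100N,\qquad \Gamma=100L,\qquad D=L^{10},\qquad\lambda=2^{-D},\qquad K=\frac{\Gamma}{\pi D\varphi(D/2)} .
\]
Note that $e^{D^2/8}/D\le K\le e^{D^2/8}$. We work with real numbers for now and round them at the end.

\begin{definition}\label{def:chain}
The chain has \emph{sites} $0,\dots,L$, with weights $q_0=q_L=D^4$, $q_{5i}=1/2$ for $1\le i\le k$, and $q_j=1$ otherwise. Its reference positions are given by $\tau_0=0$ and $\tau_{j+1}-\tau_j=D+(2/D)\log(q_jq_{j+1})$.

A \emph{switch} is a pair $h=(i,\kappa)$ with $1\le i\le k$ and $\kappa=\pm1$. Its two sites are $j(h)=5i$ and $j'(h)=5i+\kappa$. Switches with the same $i$ are \emph{partners}. For a vector $\sigma$ indexed by the switches, let $Q=q+\sum_h\sigma_h(e_{j(h)}-e_{j'(h)})$, where $e_j$ is a unit vector, and put
\begin{align*}
B(t,\sigma)&=K\sum_{j=0}^{L-1}M_2(Q_j,Q_{j+1},t_{j+1}-t_j),\\
G(t,\sigma)&=\sum_jq_j(t_j-\bar x_j)^2+\sum_h\sigma_h\left[(t_{j(h)}-\xi_h)^2-(t_{j'(h)}-\xi_h)^2\right]+B(t,\sigma).
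\end{align*}
Here $\bar x_j$ and $\xi_h$ are the numbers for which the gradient of $G$ vanishes at $(\tau,0)$. Each is determined by one linear equation.
\end{definition}

Write $t=\tau+4w/D$ and $F(w,\sigma)=G(t,\sigma)/\Gamma$. The gaps of $\tau$ were chosen so that all springs have nearly the same energy $\Gamma$. More precisely, by Lemma \ref{lem:spring}, for $|w|_\infty,|\sigma|_\infty\le1/20$ the $j$th term of $B/\Gamma$ and its derivatives up to order three are within $O(1/D)$ of those of
\begin{equation}\label{eq:model}
\sqrt{\frac{Q_jQ_{j+1}}{q_jq_{j+1}}}\;e^{w_j-w_{j+1}} .
\end{equation}
At $(\tau,0)$, therefore, $\partial B/\partial t_j$ is $O(L)$ at interior sites and $O(LD)$ at the two ends, and $\partial B/\partial\sigma_h=O(L)$. It follows that $\bar x_j=\tau_j+O(L)$, that $G(\tau,0)=O(L^3)$, and that $\xi_h$ is within $O(L/D)$ of the midpoint of $\tau_{j(h)}$ and $\tau_{j'(h)}$.

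At $(0,0)$, let $H$ be the Hessian of $F$ in $w$, let $b_h=\partial_{\sigma_h}\nabla_wF$, and define
\[
J_{hh'}=\partial_{\sigma_h}\partial_{\sigma_{h'}}F-b_h^TH^{-1}b_{h'} .
\]
This is the interaction between two switches once the chain has relaxed. What matters in the next lemma is that the factorization is exact.

\begin{lemma}\label{lem:J}
We have $H\succeq I/(2L^2)$, and $J_{hh'}\le-1$ for partners $h\ne h'$. Moreover, there are numbers $\rho=(1+o(1))/L$ and $u_h,v_h\in[0.9,1.1]$, with $u_h-v_h=0.08\kappa+o(1)$ for $h=(i,\kappa)$, such that
\[
J_{hh'}=\rho\,u_hv_{h'}\qquad\text{whenever }h=(i,\kappa),\ h'=(i',\kappa'),\ i<i' .
\]
\end{lemma}

\begin{proof}
The matrix $H$ is tridiagonal. By Eq.~(\ref{eq:model}), it is within $O(1/D)$ in norm of
\[
H_0=\sum_{l=0}^{L-1}(e_l-e_{l+1})(e_l-e_{l+1})^T+\Lambda(e_0e_0^T+e_Le_L^T),\qquad\Lambda=32D^2/\Gamma .
\]
For $l\le m$ we have $(H_0^{-1})_{lm}=(l+1/\Lambda)(L-m+1/\Lambda)/(L+2/\Lambda)$. Thus $\|H_0^{-1}\|\le L^2$, which gives the first claim, and
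\begin{equation}\label{eq:green}
(H^{-1})_{lm}=l(L-m)/L+O(L^4/D),\qquad l\le m .
\end{equation}
For $h=(i,\kappa)$ with sites $j,j'$, the vector $b_h$ is supported on $\{5i-2,\dots,5i+2\}$. Since $q_j=1/2$ and $q_{j'}=1$, differentiation gives
\begin{equation}\label{eq:b}
b_h=(e_{j-1}-e_{j+1})-\tfrac12(e_{j'-1}-e_{j'+1})-\frac{4\kappa}{\Gamma}(e_j+e_{j'})+O(1/D).
\end{equation}

The entries $0,\dots,m$ of column $m$ of $H^{-1}$ obey a three-term recurrence that does not depend on $m$, and they are determined by the first entry. So $(H^{-1})_{lm}$ is a function of $l$ times a function of $m$ for $l\le m$, a classical fact about tridiagonal matrices \cite{GK}. Define
\[
\rho=(H^{-1})_{1,L-1},\qquad u_h=-(H^{-1}b_h)_{L-1}/\rho,\qquad v_h=(H^{-1}b_h)_1/\rho .
\]
If $i<i'$, then the support of $b_h$ lies to the left of that of $b_{h'}$, and no term of $F$ involves both $\sigma_h$ and $\sigma_{h'}$. Hence $J_{hh'}=\rho u_hv_{h'}$. Eqs.~(\ref{eq:green}) and (\ref{eq:b}) give $\rho=(1+o(1))/L$ and
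\[
u_h=1+4\kappa(j+j')/\Gamma+o(1),\qquad v_h=u_h-8\kappa L/\Gamma+o(1).
\]
The stated bounds follow because $j+j'\le L/9$.

For partners, the mixed derivative of $\sqrt{(1-\sigma_h)(1+2\sigma_h+2\sigma_{h'})}$ at zero is $-3/2$. There are two such terms, so $\partial_{\sigma_h}\partial_{\sigma_{h'}}F=-3+o(1)$. The first two terms of Eq.~(\ref{eq:b}) form a combination of three vectors $e_l-e_{l+1}$ with coefficients $-\frac12,\frac12,1$. Their squared $H_0^{-1}$-norm is therefore at most $3/2$. The remaining terms have squared $H_0^{-1}$-norm $O(1/L)$. By Cauchy--Schwarz, $|b_h^TH^{-1}b_{h'}|\le3/2+o(1)$, and so $J_{hh'}\le-1$.
\end{proof}

We can now write the Partition instance into the weights.

\begin{definition}\label{def:instance}
For each $i$, let the numbers $\mu_h$ for the two switches $h=(i,\pm1)$ solve
\begin{equation}\label{eq:mu}
\sum_h\mu_hu_h=\sum_h\mu_hv_h=2\lambda a_i .
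\end{equation}
By Lemma \ref{lem:J}, their ratio is $1+o(1)$ and both lie in $[\lambda a_i/2,2\lambda a_i]$. Write $h\sim j$ if $j$ is a site of $h$. The instance has cost weight $K$ and the following atoms.
\begin{itemize}
\item Each switch $h$ gives a \emph{light} atom of weight $2\mu_h$ at $\xi_h$.
\item Each site $j$ gives a \emph{heavy} atom of weight $p_j=q_j-\sum_{h\sim j}\mu_h$, at the point $x_j$ for which $p_jx_j+\sum_{h\sim j}\mu_h\xi_h=q_j\bar x_j$.
\end{itemize}
\end{definition}

Let $\mathcal R=\{t:|t-\tau|_\infty\le L^2\}$. For a vector $s$ of signs $s_h$, let $\sigma(s)_h=\mu_hs_h$. Also let
\[
c_0=\sum_j\Big[p_j(x_j-\bar x_j)^2+\sum_{h\sim j}\mu_h(\xi_h-\bar x_j)^2\Big]=o(1).
\]
The next two lemmas show that the optimal cost is a quadratic form in $s$, up to a negligible error.

\begin{lemma}\label{lem:reduce}
$\Phi^*=c_0+\min_s\min_{t\in\mathcal R}G(t,\sigma(s))+o(\lambda^2)$.
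\end{lemma}

\begin{proof}
Given $s$ and $t\in\mathcal R$, send heavy atom $j$ to $t_j$. Send light atom $h$ to $t_{j(h)}$ if $s_h=1$, and to $t_{j'(h)}$ otherwise. The total weight at $t_j$ is $Q_j$, and the transportation cost is exactly $c_0+G-B$. Sites that are not neighbors are at least $1.9D$ apart, so Lemma \ref{lem:pairs}(a,b) gives $KM\le B+e^{-D^2/4}$. This proves the upper bound. Taking $t=\tau$ also shows that $\Phi^*=O(L^3)$.

Now consider an optimal strategy. Heavy atoms have weight at least $1/4$, so they move by $O(L^{3/2})$, and their positions form a vector $t\in\mathcal R$. By monotonicity, light atom $h$ is placed between $t_{j(h)}$ and $t_{j'(h)}$. It is at some distance $d\le0.6D$ from the nearer of them, and we choose $s_h$ accordingly. Lemma \ref{lem:pairs}(a,b) gives
\[
O(L^3)\ge KM\ge K\lambda d^2\varphi(0.3D+1),
\]
so $d\le\eta:=e^{-D^2/30}$.

Group each light atom with this heavy atom. The gaps between groups are at least $t_{j+1}-t_j-2\eta$, and $f_j(y)\ge(1-4D\eta)Q_j\varphi(y-t_j)$ for $|y-t_j|\le3D$. Apply Lemma \ref{lem:pairs}(c), keeping only $|y-t_j|\le3D/2$ in the $j$th integral. The corresponding omitted part of the $j$th term of $B$ is at most $2KD^2Q_jP(|Z|>3D/2)$. Hence
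\[
KM\ge(1-5D\eta)B(t,\sigma(s))-e^{-D^2/2}.
\]
In particular $B=O(L^3)$, so $KM\ge B-o(\lambda^2)$. The transportation cost is within $O(D\eta)$ of $c_0+G-B$, which proves the lower bound.
\end{proof}

\begin{lemma}\label{lem:taylor}
Uniformly over $\sigma=\sigma(s)$, we have $\min_{t\in\mathcal R}G(t,\sigma)=G(\tau,0)+\frac\Gamma2\sigma^TJ\sigma+o(\lambda^2)$.
\end{lemma}

\begin{proof}
Let $r=D\max_h\mu_h\le2^{N+1}D\lambda$. All third derivatives of $F$ near the origin are $O(1)$. So on the cube $|w|_\infty\le r$, the function $F$ is within $O(L^3r^3)$ of its quadratic Taylor polynomial. The minimum of this polynomial over $w$ is $F(0,0)+\frac12\sigma^TJ\sigma$. It is attained at $w=-H^{-1}\sum_h\sigma_hb_h$, which has norm $o(r)$.

On the boundary of the cube, the polynomial exceeds its minimum by at least $r^2/(8L^2)$, which is much larger than $L^3r^3$. By Lemma \ref{lem:spring}, $G$ is convex in $t$ on $\mathcal R$, so its minimum over $\mathcal R$ is attained inside the cube. Finally, $\Gamma L^3r^3=o(\lambda^2)$.
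\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
We claim that partners have equal signs in any $s$ minimizing $\sigma^TJ\sigma$. Suppose partners $h,h'$ disagree, and let $a=\min a_i$. Flipping $s_h$ changes $\frac12\sigma^TJ\sigma$ by at most
\[
2\mu_h\Big(-\mu_{h'}+\sum_{h''\ne h,h'}|J_{hh''}|\mu_{h''}\Big)\le2\mu_h\Big(-\frac{\lambda a}2+2k\cdot\frac2L\cdot4\lambda a\Big)<0,
\]
which proves the claim. If both switches of pair $i$ have sign $s_i$, then Lemma \ref{lem:J} and Eq.~(\ref{eq:mu}) give
\[
\tfrac12\sigma^TJ\sigma=c_1+2\rho\lambda^2\Big(\sum_ia_is_i\Big)^2,
\]
where $c_1$ is an explicit constant independent of the signs. By Lemmas \ref{lem:reduce} and \ref{lem:taylor},
\[
\Phi^*=c_0+G(\tau,0)+\Gamma c_1+(200+o(1))\,\lambda^2\min_s\Big(\sum_ia_is_i\Big)^2+o(\lambda^2).
\]
Set $b=c_0+G(\tau,0)+\Gamma c_1+\lambda^2$. Then $\Phi^*\le b-\lambda^2/2$ if a partition exists, and $\Phi^*\ge b+\lambda^2$ otherwise.

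It remains to make the data rational. They are built from elementary functions, derivatives of order at most two of the integral in Eq.~(\ref{eq:M2}), and the solutions of linear systems with polynomially bounded inverses. The integrands are analytic in a strip of constant width and decay exponentially. So the trapezoidal rule gives any polynomial number of digits in polynomial time \cite{TW}.

Round the weights and $K$ to relative accuracy $\lambda^4$, and round the atoms and $b$ to absolute accuracy $\lambda^4$. The first rounding changes $\Phi^*$ by a factor $1+O(\lambda^4)$. By Minkowski's inequality, the second changes $\sqrt{\Phi^*}$ by $O(D^2\lambda^4)$. Both errors are negligible, and all numbers have $O(D^2)$ bits. Finally, divide the weights and $b$ by the total weight. The remaining gap is $2^{-O(D)}$, which proves both statements.
\end{proof}

\section{Proof of Theorem \ref{thm:alg}}\label{sec:alg}

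Our algorithm searches over second-stage maps from left to right, placing the atoms as it goes, in the manner of dynamic programming for scalar quantizers. The difficulty is that the error must be small relative to the cost, which may be exponentially smaller than the weights involved. The best $\delta$ may be almost constant over a long interval and then rise abruptly, and rounding it to a fixed grid would be ruinous.

We show that these long plateaus and their ends are the only places that need special care. Each takes $O(\log N)$ bits to describe, plus a number depending on $\eps$. Each atom is sensitive only to its own plateau and to a further distance $O(\sqrt{\log N})$, so it sees few enough bits for dynamic programming to work.

We assume that $1/\eps$ is a sufficiently large integer and, by padding, that $N\ge1/\eps$. It suffices to achieve the factor $1+O(\eps)$. All implied constants are absolute. Set
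\[
A=N^4,\qquad\gamma=\eps^3,\qquad U=\eps^{-6}.
\]

\begin{definition}\label{def:simple}
A \emph{stretch of scale $a$}, for a positive integer $a$, is an interval $I$ of length at most $\min(1,2\eps^{-2}/a)$. The points of $(\gamma/a)\Z$ cut it into at most $U$ \emph{steps}. A \emph{staircase} on $I$ is a function that is constant on each step, with values of the form $\inf I+\gamma av$, where $v\in\Z$ and $|v|\le U$. It need not be monotone.

A \emph{well} consists of a real \emph{level} $c\in[-A/4,A/4]$, a \emph{plateau} $[s_-,s_+]$, and two \emph{ramps}, which are possibly empty stretches adjoining the plateau on the left and right. The scales $a_\pm$ of the ramps satisfy $4\le a_\pm\le A$ and $a_\pm-2\le\pm(s_\pm-c)\le a_\pm$. The point $s_\pm$ and the other endpoint of that ramp lie in $(\gamma/a_\pm)\Z$.

A map $g:\R\to\R$ is \emph{simple} if there are disjoint wells such that $g$ equals the level on each plateau, is a staircase on each ramp, and is a staircase on each of the stretches of scale $1$ into which the integers cut the rest of the line. We call the rest of the line the \emph{background}.
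\end{definition}

Every simple map satisfies $|g(y)-y|\le A^2$. The next lemma is the main step. It holds for all positions, optimal or not.

\begin{lemma}\label{lem:simple}
Suppose the total weight is at most one and $|t_i|\le A/4$ for all $i$. Let $f(y)=\sum_ip_i\varphi(y-t_i)$ and $m=M+e^{-A}$. There is a simple map $g$ such that:
\begin{itemize}
\item[(i)] its second-stage cost is at most $M+O(\eps m)$;
\item[(ii)] $f=O(m/\eps)$ outside the interiors of its plateaus;
\item[(iii)] $\sum_Ia_I^2\int_If=O(m/\eps^3)$, where $I$ ranges over its stretches and $a_I$ is the scale of $I$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\delta$ be the conditional mean and let $r(y)=y-\delta(y)$. We use the standard facts that $f'=-rf$ and that $\delta'$ is the conditional variance \cite{W,WV}. They give
\begin{equation}\label{eq:ident}
M=\int f\delta',\qquad r'\le1,\qquad f''\ge(r^2-1)f,\qquad f(y+z)\ge f(y)e^{-r(y)z-z^2/2}.
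\end{equation}
The second-stage cost of any $g$ is $M+\int(g-\delta)^2f$, so for (i) we must bound this integral. We describe the construction on right sides and where $r>0$; the other case is its mirror image.

\smallskip\noindent\emph{Step 1: plateaus.}
Call $c$ a \emph{center} if $\delta(c)=c$ and $\delta(c+4)-\delta(c-4)\le\eps$. Two centers within distance $4$ are within distance $\eps$. Choose a maximal family of centers with pairwise distances greater than $4$.

For a chosen $c$, let $y_1\le c+A$ be the largest number such that
\[
\delta(y)-c\le\eps\max(1,y-c)\qquad\text{for all }y\in[c,y_1].
\]
Then $y_1\ge c+4$. Together with its left counterpart, $[c,y_1]$ forms the \emph{exact plateau} of $c$. We give $y_1$ the scale $a=\lceil y_1-c\rceil$.

On $[c,y_1]$ we have $(y-c)/2-\eps\le r(y)\le y-c$, and $r(y)>1$ once $y\ge c+2$. Integrating $f'=-rf$ shows that, for $y\in[c,y_1]$,
\[
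f(y_1)=O(f(y)),\qquad\int_y^{y_1}f=O\Big(\frac{f(y)}{\max(1,y-c)}\Big).
\]
Integration by parts now gives
\begin{equation}\label{eq:plateau}
\int_c^{y_1}(\delta-c)^2f=\int_c^{y_1}2(\delta(y)-c)\,\delta'(y)\Big(\int_y^{y_1}f\Big)dy=O(\eps)\int_c^{y_1}f\delta' .
\end{equation}
If $y_1<c+A$, then $\delta(y_1)-c=\eps(y_1-c)$, and hence
\begin{equation}\label{eq:end}
af(y_1)=O(1/\eps)\int_c^{y_1}f\delta' .
\end{equation}
If $y_1=c+A$, then $f(y_1)\le\varphi(A/2)$. There are at most $A$ chosen centers, so such ends contribute at most $e^{-A}$ to the sum of all $af(y_1)$.

Call a component of $\{r>1\}$ or of $\{r<-1\}$ a \emph{zone}. Let $\beta\le\infty$ be the right end of the zone containing $y_1$, and put
\[
y_2=\min(\beta,\ y_1+\eps^{-2}/a,\ y_1+1/2).
\]
We have $r\ge-\eps$ on $[c,y_2]$ and $r\ge1$ on $[c+2,y_2]$, with the opposite inequalities on the left side of a center. Since chosen centers are more than $4$ apart, the exact plateaus remain disjoint even when extended to $y_2$ and its left counterpart.

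\smallskip\noindent\emph{Step 2: there is little weight elsewhere.}
Let $\Omega$ be the complement of the exact plateaus. Suppose $|r(y)|\le2$ and $\delta(y+7)-\delta(y-7)\le\eps$. Then $\delta$ maps $[y-3,y+3]$ into itself, and a fixed point there is a center. So $y$ is within $3+\eps$ of a chosen center, and $y\notin\Omega$. By the last inequality in Eq.~(\ref{eq:ident}), it follows that
\begin{equation}\label{eq:active}
f(y)=O(1/\eps)\int_{y-7}^{y+7}f\delta'\qquad\text{if }y\in\Omega,\ |r(y)|\le2 .
\end{equation}

Consider a zone $(\alpha,\beta)$ in which $r$ exceeds $2$. Since $r(\alpha)=1$ and $r'\le1$, it has length greater than one. If $\alpha\in\Omega$, we call $\alpha$ an \emph{anchor} of scale $1$. The ends of the exact plateaus are also anchors, with their scales from Step 1. The intervals in Eq.~(\ref{eq:active}) around anchors of scale $1$ have bounded overlap. Together with Eq.~(\ref{eq:end}), this gives
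\begin{equation}\label{eq:anchors}
\sum_{\text{anchors }y_1}a\,f(y_1)=O(m/\eps).
\end{equation}

Every $y\in\Omega$ with $r(y)>2$ lies in a zone $(\alpha,\beta)$ that has an anchor $y_1\in[\alpha,y)$. Indeed, either $\alpha\in\Omega$, or $\alpha$ lies in an exact plateau that ends before $y$. Note that $r(y_1)\le a$. On the zone, $f$ is decreasing and convex by Eq.~(\ref{eq:ident}). Therefore, for $\ell>0$ with $y_1+\ell<\beta$,
\begin{equation}\label{eq:zone}
\int_{y_1}^\beta f\le\int_{y_1}^\beta rf\le f(y_1),\qquad
\int_{y_1+\ell}^\beta(r^2-1)f\le|f'(y_1+\ell)|\le\frac{f(y_1)}\ell .
\end{equation}
Eqs.~(\ref{eq:active})--(\ref{eq:zone}) show that both $\sup_\Omega f$ and $\int_\Omega f$ are $O(m/\eps)$.

\smallskip\noindent\emph{Step 3: wells.}
For a chosen center $c$, round $y_1$ and $y_2$ down to points $s_+$ and $s'$ of $(\gamma/a)\Z$. The plateau of the well ends at $s_+$, and its right ramp is $[s_+,s']$. We set $g=c$ on the plateau. By Eq.~(\ref{eq:plateau}), the plateaus contribute $O(\eps M)$ to $\int(g-\delta)^2f$.

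On $[s_+,y_2]$ we have $c\le\delta(y)\le y\le c+a+1$ and $f\le2f(y_1)$. On each step of the ramp, let $g$ be the allowed value nearest to the value of $\delta$ at the left endpoint of the step. The increments of $\delta$ over the steps sum to at most $a+1$. So the ramp contributes
\[
O(f(y_1))\Big[\frac\gamma a(a+1)^2+(\gamma a)^2\frac{\eps^{-2}}a\Big]=O(\eps^3af(y_1)),
\]
and all ramps together contribute $O(\eps^2m)$ by Eq.~(\ref{eq:anchors}).

The bound $f\le2f(y_1)$ extends the conclusions of Step 2 from $\Omega$ to the complement of the interiors of the plateaus. This proves (ii). It also proves (iii), because a ramp has $a^2\int_If=O(\eps^{-2}af(y_1))$.

\smallskip\noindent\emph{Step 4: the background.}
Let $r_0=3\eps^{-2}$. We claim that
\begin{equation}\label{eq:steep}
\int_{\text{background}\,\cap\,\{|r|>r_0\}}r^2f=O(\eps m).
\end{equation}
The leftover intervals $[s',y_2]$ contribute $O(\gamma af(y_1))$ each. Any other background point $y$ with $r(y)>r_0$ lies in $\Omega$, to the right of an anchor $y_1$ in its zone. If $y<y_1+\eps^{-2}/a$, then $r_0<r(y)\le a+\eps^{-2}$. This forces $a>2\eps^{-2}$, so $y_1$ is the end of an exact plateau and $y\le y_2$, a case already counted. The points with $y\ge y_1+\eps^{-2}/a$ contribute $O(\eps^2af(y_1))$ by Eq.~(\ref{eq:zone}). Now Eq.~(\ref{eq:anchors}) proves the claim.

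If a step of the background contains a point $y^*$ with $|r(y^*)|\le r_0$, let $g$ on this step be the allowed value nearest to $\delta(y^*)$. Otherwise use the allowed value nearest to the left endpoint of the step. In both cases $|g(y)-y|\le r_0+1$. So $|g-\delta|\le3|r|$ where $|r|>r_0$, and Eq.~(\ref{eq:steep}) handles those points.

Let $I'$ be the smallest closed interval containing the remaining points of a step. Since $r'\le1$, we have $|r|\le r_0+\gamma$ on $I'$, so $f$ varies by a factor of at most $2$ there. The increment $\Delta$ of $\delta$ on $I'$ is at most $2r_0+\gamma$. Thus
\[
\int_{I'}(\delta-\delta(y^*))^2f\le\gamma\Delta^2\max_{I'}f\le2\gamma\Delta\int_{I'}f\delta'=O(\eps)\int_{I'}f\delta' .
\]
These terms sum to $O(\eps M)$. Rounding $\delta(y^*)$ adds $O(\gamma^2m/\eps)$. This proves (i).
\end{proof}

A stretch supports exponentially many staircases in $1/\eps$. We next cut this number down by keeping one staircase for each list of low-order moments. Covers of this kind were used for a different problem by Daskalakis and Papadimitriou \cite{DP}.

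\begin{lemma}\label{lem:moments}
For each stretch there is a list of $2^{O(\log^4(1/\eps))}$ staircases, computable in time $2^{O(\log^4(1/\eps))}N^{O(1)}$, such that Lemma \ref{lem:simple} holds with a map $g$ using only listed staircases.
\end{lemma}

\begin{proof}
Let $\ell=\lceil11\log_2(1/\eps)\rceil$. The \emph{signature} of an integer sequence $v_1,\dots,v_k$, with $k\le U$ and $|v_j|\le U$, consists of $k$ and the sums $\sum_jv_jj^e$ and $\sum_jv_j^2j^e$ for $0\le e\le\ell$. There are $2^{O(\log^3(1/\eps))}$ signatures. The signature of an extended sequence depends only on the old signature and the new entry. So we can compute one representative of every signature by appending one entry at a time.

Divide the steps of a stretch $I$ into $O(\log U)$ blocks, with sizes doubling from both ends toward the middle. We can arrange that each block is either a single step, or consists of full steps and stays inside $I$ when dilated by three about its midpoint. List the staircases whose integer sequence $v$ on each block is a representative. Given $g$ from Lemma \ref{lem:simple}, let $\tilde g$ use on each block the representative with the same signature. This changes nothing on single steps, and it preserves (ii) and (iii).

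Consider any other block, with midpoint $y_0$ and length $2h\le1$, and fix a position $t$. On the block, $(t-\tilde g)^2-(t-g)^2$ is orthogonal to all polynomials of degree at most $\ell$. Its absolute value is at most $2\min_I(t-g)^2+8a_I^2\eps^{-6}$. The Taylor polynomial of degree $\ell$ at $y_0$ approximates $\varphi(y-t)$ on the block to within
\[
2^{-\ell}\max_{z\in\mathbb C,\ |z-y_0|\le2h}|\varphi(z-t)|=O(2^{-\ell}/h)\int_I\varphi(y-t)\,dy .
\]
To see the last bound, note that $|\varphi(x+i\theta)|=\varphi(x)e^{\theta^2/2}$. Moreover, moving from the real maximizer in the direction of $t$ by up to $h$ stays in $I$ and lowers $\varphi(y-t)$ by at most a constant factor.

The block therefore changes the second-stage cost at $t$ by at most
\[
O(2^{-\ell})\int_I\big[(t-g)^2+a_I^2\eps^{-6}\big]\varphi(y-t)\,dy .
\]
Sum over atoms, blocks and stretches. By (i) and (iii), the total is $O(2^{-\ell}\eps^{-9}m\log U)=O(\eps m)$.
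\end{proof}

From now on, simple maps use only listed staircases. Choose an integer $W=O(\sqrt{\log N})$ such that
\begin{equation}\label{eq:W}
\int_W^\infty(2A^2+z)^2e^{-z^2/2}\,dz\le N^{-3}.
\end{equation}

\begin{definition}
Given a simple map $g$, let $\bar g$ be obtained by rounding each level $c$ down to $\bar c\in\gamma\Z$. Cut $[-2A,2A]$ into \emph{segments} at the endpoints of plateaus and at the integers not in plateaus. A \emph{view} consists of a segment $S=[s,s']$, a mark saying whether it is a plateau, and the restriction $\psi$ of $\bar g$ to the \emph{window} $[s-W,s'+W]$.

If $S$ is a plateau and $c\in[\bar c,\bar c+\gamma]$, let $\psi_c$ be $\psi$ with its value on $S$ replaced by $c$. Otherwise let $\psi_c=\psi$. For $t\in S$, define
\[
R_c(t)=\int_{s-W}^{s'+W}(t-\psi_c(y))^2\varphi(y-t)\,dy+N^{-3}\big(\varphi(s-t)+\varphi(s'-t)\big).
\]
The \emph{local cost} of a view and a range of consecutive atoms is the minimum of
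\[
\sum_ip_i\left[(t_i-x_i)^2+KR_c(t_i)\right]
\]
over $c$ and over $t_i\in S$ with $|t_i-x_i|\le2N^2$. It is infinite if no such $t_i$ exist, and zero for the empty range.
\end{definition}

\begin{algorithm}[h]
\caption{}\label{alg}
\begin{algorithmic}[1]
\STATE Input: the atoms, their weights, $K$ and $\eps$.
\STATE List all views.
\STATE For each view and each range of consecutive atoms, compute the local cost to within a factor $1+O(\eps)$, together with a level and positions attaining it.
\STATE Choose a sequence of views whose segments tile $[-2A,2A]$, with consecutive views agreeing where their windows overlap, and a division of the atoms into corresponding consecutive ranges, so as to minimize the sum of the computed local costs.
\STATE Return the positions.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:time}
Algorithm \ref{alg} runs in time $2^{O(\log^8(1/\eps))}N^{O(1)}$.
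\end{lemma}

\begin{proof}
There are $N^{O(1)}$ possible segments. Given the segment, a view is determined by the wells within distance one of the window, with rounded levels, and by the staircases on the stretches meeting the window.

Wells have length at least $4$. So there are $O(W)$ relevant wells and $O(W)$ relevant stretches. The well of $S$, if there is one, and the two outermost wells each have $N^{O(1)}$ possible rounded levels, scales and endpoints. Every other well lies within $W+1$ of an endpoint of $S$. It has scales $O(W)$, and hence $(W/\eps)^{O(1)}$ possibilities. By Lemma \ref{lem:moments}, the number of views is at most
\[
N^{O(1)}\,2^{O(W\log W+W\log^4(1/\eps))}\le N^{O(1)}\,2^{O(\log^8(1/\eps))},
\]
since $W\log^4(1/\eps)\le W^2+\log^8(1/\eps)$ and $W^2=O(\log N)$. We list them by enumerating these data.

For line 3, cut $S$ into intervals of length at most $\eps/A$. Points of the window are within $3A$ of $t$. So on each interval we may freeze $t$ inside the densities $\varphi$, at the price of a factor $1+O(\eps)$. The Gaussian masses that then appear are at least $2^{-N^{O(1)}}$, and we compute rational approximations with relative error $\eps$. Now $R_c(t)$ is a convex quadratic in $(t,c)$ with rational coefficients.

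For one atom and one interval, the minimum over $t$ is a convex piecewise quadratic function of $c$ with at most three pieces. As $c$ varies, the best interval for an atom changes only where two such functions cross. These points are roots of rational quadratics, and there are polynomially many. So only polynomially many assignments of atoms to intervals arise, and for each we minimize a convex piecewise quadratic function of $c$ exactly.

Line 4 is a shortest path computation, whose vertices record a view and the number of atoms placed so far.
\end{proof}

\begin{lemma}\label{lem:correct}
Suppose $n\le N$, the total weight is at most one, and some optimal strategy satisfies $|t_i|\le A/4$ and $|t_i-x_i|\le2N^2$ for all $i$. Then Algorithm \ref{alg} returns positions of cost at most $(1+O(\eps))\Phi^*+Ke^{-A}$.
\end{lemma}

\begin{proof}
A rounded level $\bar c$ is at distance at least one from the ends of its plateau. So for $t$ outside the interior of that plateau and $c\in[\bar c,\bar c+\gamma]$,
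\begin{equation}\label{eq:coarse}
(1-\gamma)|t-\bar c|\le|t-c|\le(1+\gamma)|t-\bar c| .
\end{equation}

Apply Lemmas \ref{lem:simple} and \ref{lem:moments} to the optimal positions. The views of the resulting map $g$ are a feasible choice in line 4, and by monotonicity the segments contain consecutive ranges of atoms. Evaluate the local costs at the optimal positions and the levels of $g$. By Eq.~(\ref{eq:coarse}) and (i), the weighted sum of the integrals in $R_c$ is at most $M+O(\eps m)$. By (ii), each atom satisfies
\[
p_i\varphi(s-t_i)+p_i\varphi(s'-t_i)\le f(s)+f(s')=O(m/\eps).
\]
So the remaining terms total $O(nN^{-3}m/\eps)=O(\eps m)$. The minimum in line 4 is therefore at most $(1+O(\eps))\Phi^*+O(\eps)Ke^{-A}$.

Conversely, take the sequence chosen in line 4. The windows containing a given point are consecutive, so the views fit together into one function. Extend it by the identity outside the windows, and on each marked segment replace $\bar c$ by the level chosen for that segment. The resulting map $g$ satisfies $|g(y)-y|\le A^2+1$.

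Let $t$ be a position in $S=[s,s']$. For $y=s'+z$ with $z\ge W$, we have $|t-g(y)|\le2A^2+z$ and $\varphi(y-t)\le\varphi(s'-t)e^{-z^2/2}$. The same holds on the left. Eqs.~(\ref{eq:W}) and (\ref{eq:coarse}) give
\[
E(t-g(t+Z))^2\le(1+\gamma)^2R_c(t).
\]
So the true cost is at most $1+O(\eps)$ times the minimum in line 4. Using the conditional mean instead of $g$ can only lower it.
\end{proof}

It remains to reduce a general instance to ones covered by Lemma \ref{lem:correct}.

\begin{proof}[Proof of Theorem \ref{thm:alg}]
The case $n=1$ is trivial. We have $n\le N$, $p_i\ge2^{-N}$, $2^{-N}\le K\le2^N$, and $2^{-N}\le x_{i+1}-x_i\le2^{N+1}$.

We first show that every optimal strategy, for this instance or for any subset of its atoms, satisfies
\begin{equation}\label{eq:move}
|t_i-x_i|\le2N^2 .
\end{equation}
One of the $n$ points $x_i+2Nl$, $0\le l<n$, is at distance at least $N$ from all the other positions. By Lemma \ref{lem:pairs}(a,b), moving atom $i$ there increases $KM$ by at most $KN^3e^{-N^2/8}\le p_i$. Optimality gives $(t_i-x_i)^2\le4N^2(n-1)^2+1$, which implies Eq.~(\ref{eq:move}). Now let $d$ be the smallest gap between atoms.

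Suppose $d\ge N$. We return $t_i=x_i$. By Lemma \ref{lem:pairs}(a,b), its cost is at most $KN^4e^{-N^2/8}$, so optimal positions are within $e^{-N^2/20}$ of the atoms. The logarithmic derivative of $M_2(q,q',z)$ in $z$ lies in $[-z/4,2/z]$. The lower bound is clear from Eq.~(\ref{eq:M2}). The upper bound holds because $M_2/z^2$ is the least error in estimating a binary variable from an observation with noise variance $z^{-2}$. Hence the sum of $M_2$ over neighboring atoms changes by a factor of at most $1+\eps$ between the identity and the optimal positions.

At the identity, the other pairs contribute at most $4n^2d^2e^{-d^2/2}$. This is at most $\eps$ times the contribution of the closest pair, which is at least $2^{-N}d^2\varphi(d/2+1)$. By Lemma \ref{lem:pairs}(b,c), the identity has cost at most $(1+\eps)^2\Phi^*$.

Suppose instead that $d<N$. In any strategy, either an atom of the closest pair moves by at least $d/4$, or their positions are at a distance in $[d/2,2N]$. In both cases the cost is at least $e^{-N^2}$, using Lemma \ref{lem:pairs}(a,b) in the second.

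Split the instance at every gap longer than $5N^2$, and translate each part so that its first atom is at zero. By Eq.~(\ref{eq:move}), each part satisfies the hypotheses of Lemma \ref{lem:correct}. Run Algorithm \ref{alg} on each part and translate back. By Lemma \ref{lem:pairs}(b), the optimal costs of the parts sum to at most $\Phi^*$. Returned positions from different parts are at least $N^2$ apart. So Lemmas \ref{lem:pairs} and \ref{lem:correct} bound the total cost by
\[
(1+O(\eps))\Phi^*+nKe^{-A}+Kn^2N^4e^{-N^4/8}\le(1+O(\eps))\Phi^*,
\]
where we used $\Phi^*\ge e^{-N^2}$. Lemma \ref{lem:time} gives the running time.
\end{proof}

\end{document}
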